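# Sharp Constants for Sequential Greedy Approximation of Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

Abstract— **Zhang's sequential greedy algorithm minimizes a convex function of curvature $M$ over a convex hull with error $2M/(k+2)$ after $k$ steps. Under the same hypothesis, we show that a second greedy pass gives $n$-term approximations with error arbitrarily close to $M/(2n)$. For an $L$-smooth function on a Hilbert space and a basis set of diameter $D$, we give a method whose error after $k$ linear minimizations is at most $(\pi^2/16+o(1))LD^2/k$. The best previous constant was $1+\epsilon$. Both new constants are optimal. We also show that no method which selects basis vectors in the usual local way can improve Zhang's constant within $k$ steps.**

Keywords— **Frank–Wolfe method, Greedy approximation, Lower bounds, Minimax optimality, Sparse approximation.**

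## I. Introduction

In regression, boosting and mixture estimation, a model is often built by mixing elements of a large library. Two costs matter. The number of components determines how expensive the model is to store and evaluate. The number of searches through the library determines how expensive it is to fit. For smooth convex criteria, the worst case error is inversely proportional to either number. This paper determines the constants of proportionality.

The order of approximation goes back to Maurey's sampling argument [2] and its greedy versions by Jones [3], Barron [4], and Lee, Bartlett and Williamson [5]. Zhang [1] extended these results to every convex objective whose second derivative along feasible segments is at most $M$, and obtained the bound $2M/(k+2)$. The Frank–Wolfe method [6], which only minimizes linear functions over the library, has the same guarantee [7], [8]. Clarkson [7] showed that away steps roughly halve the number of components. The standard lower bound, from a quadratic on a simplex, is about $M/(4k)$ [7]–[9].

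For an $L$-smooth objective and a library of diameter $D$, one can take $M=LD^2$. Numerical work of Taylor, Hendrickx and Glineur [10] suggested that the constant 2 is then too large in Euclidean spaces. The closest earlier result is due to He, Mo and Wang [11]. Using linear minimizations, they obtained the leading constant $1+\epsilon$ in Euclidean spaces and $1.91$ in general norms, against the lower bound $1/4$. Lower bounds of the same order for further classes of sets and methods are given in [12].

We prove three results. First, under Zhang's hypothesis the optimal constant per component is $1/2$, and a two-pass greedy algorithm attains it. Second, in Hilbert spaces the optimal constant per linear minimization is $\pi^2/16\approx0.617$. Third, for the usual greedy methods, which we call local, the optimal constant per step is $2$ in terms of $M$ and $1$ in terms of $LD^2$. Local methods include Zhang's algorithm, fully corrective Frank–Wolfe, and the whole algorithmic template of [11]. The third result thus shows that the first needs additional steps, and that the second needs a different kind of selection rule.

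Several ingredients are borrowed. Our second pass derandomizes Maurey's argument. The use of a variance in place of a diameter appears in [3]–[5], in the asymptotic discussion in [1], and in [13]. Our Hilbert space analysis builds on the dual view of Frank–Wolfe methods [14]. The lower bounds use resisting oracles [15] and, in the spirit of [16], smooth functions defined by optimization over a polytope.

Section II states the algorithms and the main result. Section III contains the one step estimates, and Section IV derives the rates. Lower bounds are proved in Section V. Section VI gives applications, and Section VII concludes.

## II. Two Greedy Approximation Algorithms

Let $S$ be a subset of a real vector space $V$. Write $\mathrm{co}(S)$ for its convex hull, and $\mathrm{co}_n(S)$ for the convex combinations of at most $n$ elements. Let $f$ be real valued, convex and bounded below on $\mathrm{co}(S)$, and put
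$$\Delta f(v)=f(v)-\inf_{\mathrm{co}(S)}f,\qquad f_{v,w}(\theta)=f((1-\theta)v+\theta w).$$
As in [1], $f$ is differentiable if each $v$ has a linear functional $\nabla f(v)$ with $f'_{v,w}(0^+)=\langle\nabla f(v),w-v\rangle$ for all $w\in\mathrm{co}(S)$.

We use two smoothness conditions. The first needs no topology:
$$f\text{ is differentiable, and }f'_{v,w}\text{ is }M\text{-Lipschitz on }[0,1]\text{ for all }v,w\in\mathrm{co}(S).\tag{1}$$
It follows from the hypothesis $f''_{v,w}\le M$ of [1, Theorem II.1]. The second applies when $V$ is normed:
$$f\text{ is convex on }V,\quad\nabla f\text{ is }L\text{-Lipschitz on }V,\quad\operatorname{diam}S\le D.\tag{2}$$

The first loop below is Zhang's algorithm. The second loop divides its output into $n$ equal parts and replaces them, one at a time, by basis vectors.

**Algorithm II.1** (Two-pass greedy approximation). Given $v^0\in S$ and integers $N,n\ge1$:

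1. For $k=1,\dots,N$, let $v^k$ minimize $f$ among the points $(1-\alpha)v^{k-1}+\alpha u$ with $\alpha\in[0,1]$ and $u\in S$.
2. Put $z^0=v^N$. For $t=1,\dots,n$, let $z^t$ minimize $f$ among the points $z^{t-1}+(u-v^N)/n$ with $u\in S$.
3. Return $z^n\in\mathrm{co}_n(S)$.

The next algorithm requires $V$ to be a Hilbert space. It accesses $S$ only through linear minimization.

**Algorithm II.2** (Greedy approximation with cosine weights). Given $u_0\in S$ and $k\ge1$, put
$$\omega=\frac{\pi}{2k},\qquad\Lambda_t=\cos t\omega,\qquad\lambda_t=\Lambda_{t-1}-\Lambda_t .$$
For $t=1,\dots,k$:

1. Put $c_t=(u_0+\dots+u_{t-1})/t$, and let $y_t$ solve
$$(1-\Lambda_t)\,y=\lambda_tc_t+\sum_{s=1}^{t-1}\lambda_s\Big(u_s-\frac{\Lambda_t}{L}\big(\nabla f(y)-p_s\big)\Big).\tag{3}$$
2. Put $p_t=\nabla f(y_t)$, and let $u_t$ minimize $\langle p_t,u\rangle$ over $u\in S$.

Return $\bar u=\sum_{t=1}^k\lambda_tu_t\in\mathrm{co}_k(S)$.

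*Remark II.1:* Equation (3) has the form $y=\hat v-(\beta/L)(\nabla f(y)-\bar p)$. Here $\hat v\in\mathrm{co}(S)$, the vector $\bar p$ is an average of the earlier gradients, and $\beta=\Lambda_t(1-\Lambda_{t-1})/(1-\Lambda_t)\in[0,1)$, with $\beta=0$ for $t=1$. Thus $y_t$ is the unique minimizer of
$$\tfrac12\|y-\hat v\|^2+(\beta/L)\big(f(y)-\langle\bar p,y\rangle\big).\tag{4}$$
This function is 1-strongly convex and 2-smooth, and minimizing it requires no search over $S$. The point $y_t$ may lie outside $\mathrm{co}(S)$.

For exact minimizations, our results can be summarized as follows.

**Theorem II.1.**

(a) *Under (1), Algorithm II.1 satisfies*
$$\Delta f(z^n)\le\frac{M}{2n}+\frac{2M}{N+2}.$$
*For every $n$, there is a problem with $f''_{v,w}\le M$ on which $\Delta f\ge M/(2(n+2))$ throughout $\mathrm{co}_n(S)$.*

(b) *Under (2) in a Hilbert space, Algorithm II.2 satisfies*
$$\Delta f(\bar u)\le\frac{\pi^2}{16}\,\frac{k+1}{k^2}\,LD^2 .$$
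*No deterministic method using $k$ linear minimizations has a smaller leading constant.*

(c) *Under (2) in any norm, Zhang's algorithm satisfies $\Delta f(v^k)\le LD^2/(k+2)$. No local method, as defined in Section V-C, improves the leading constant of this bound or of the bound $2M/(k+2)$.*

## III. One Step Estimates

Let $\Gamma$ be the smallest constant such that
$$E f((1-\theta)y+\theta u)\le f((1-\theta)y+\theta Eu)+\Gamma\theta^2/2$$
for all $y\in\mathrm{co}(S)$, all $\theta\in[0,1]$, and all random elements $u$ of $S$ with finitely many values. Every $w\in\mathrm{co}(S)$ is the mean of such a $u$. Hence
$$\inf_{u\in S}f((1-\theta)y+\theta u)\le f((1-\theta)y+\theta w)+\Gamma\theta^2/2.\tag{5}$$
The right side contains the value of $f$ at the mixture, which can be smaller than the mixture of the values. The second pass depends on this.

**Lemma III.1.** *Under (1), $\Gamma\le M$. Under (2), $\Gamma\le LD^2/2$. If (2) holds and $\|u\|\le A$ on $S$, then also $\Gamma\le LA^2$.*

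*Proof.* Put $w=Eu$. Under (1), a Taylor bound at $y$, followed by convexity, gives
$$Ef_{y,u}(\theta)\le f(y)+\theta\langle\nabla f(y),w-y\rangle+M\theta^2/2\le f_{y,w}(\theta)+M\theta^2/2.$$
Expanding at $(1-\theta)y$ instead of $y$ gives the last claim in the same way.

For the second claim, put $x_u(s)=(1-\theta)y+\theta w+s\theta(u-w)$, and let $u'$ be an independent copy of $u$. Then
$$\begin{aligned}\frac{d}{ds}Ef(x_u(s))&=\theta E\langle\nabla f(x_u(s)),u-w\rangle\\&=\frac\theta2E\langle\nabla f(x_u(s))-\nabla f(x_{u'}(s)),u-u'\rangle\le\frac{s\theta^2LD^2}{2}.\end{aligned}$$
Integrate over $s\in[0,1]$. □

Algorithm II.2 rests on the following inequality, which holds for arbitrary points and weights.

**Lemma III.2.** *Let $f$ be convex with $L$-Lipschitz gradient on a Hilbert space $V$. Let $\lambda_1,\dots,\lambda_k>0$ have sum one, and put $\Lambda_t=\sum_{s>t}\lambda_s$. For any $y_t,u_t\in V$, put $p_t=\nabla f(y_t)$ and*
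$$R_t=\sum_{s=1}^t\lambda_s\Big(u_s-y_t-\frac{\Lambda_t}{L}(p_t-p_s)\Big).$$
*Then for every $w\in V$,*
$$f\Big(\sum_{t=1}^k\lambda_tu_t\Big)-f(w)\le\sum_{t=1}^k\lambda_t\langle p_t,u_t-w\rangle+\frac L2\sum_{t=1}^k\frac{\|R_t\|^2}{1-\Lambda_t^2}.\tag{6}$$

*Proof.* Dividing $f$ by $L$, we may take $L=1$. Let $f^*$ be the convex conjugate of $f$. We use the standard facts that $f^*$ is 1-strongly convex, $f^{**}=f$, and $y_t\in\partial f^*(p_t)$ [17].

Consider the distribution with mass $\lambda_s$ at $p_s$ for $s\le t$, and mass $\Lambda_t$ at a variable point $p$. Its variance is
$$W_t(p)=\sum_{r<s\le t}\lambda_r\lambda_s\|p_r-p_s\|^2+\Lambda_t\sum_{s\le t}\lambda_s\|p-p_s\|^2 .$$
Put $\Phi_0=0$ and
$$\Phi_t(p)=\sum_{s\le t}\lambda_s\big[\langle p-p_s,u_s\rangle-f^*(p)+f^*(p_s)\big]-\tfrac12W_t(p).$$

At $p=p_t$, the distributions for $t$ and $t-1$ coincide, and the summand $s=t$ vanishes. Hence $\Phi_t(p_t)=\Phi_{t-1}(p_t)$. The function $\Phi_t$ is strongly concave with modulus
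$$(1-\Lambda_t)+\Lambda_t(1-\Lambda_t)=1-\Lambda_t^2,$$
and $R_t$ is a supergradient of it at $p_t$. Therefore
$$\sup\Phi_t\le\Phi_t(p_t)+\frac{\|R_t\|^2}{2(1-\Lambda_t^2)}\le\sup\Phi_{t-1}+\frac{\|R_t\|^2}{2(1-\Lambda_t^2)}.\tag{7}$$

Since $\Lambda_k=0$, the variance $W_k$ does not depend on $p$. Put $\bar u=\sum_s\lambda_su_s$ and $\bar p=\sum_s\lambda_sp_s$. Strong convexity gives
$$\sum_s\lambda_sf^*(p_s)-\tfrac12W_k\ge f^*(\bar p)\ge\langle\bar p,w\rangle-f(w).$$
Together with $\sup_p[\langle p,\bar u\rangle-f^*(p)]=f(\bar u)$, this yields
$$\sup\Phi_k\ge f(\bar u)-f(w)-\sum_s\lambda_s\langle p_s,u_s-w\rangle .$$
Summing (7) over $t$ completes the proof. □

## IV. Rates of Convergence

We allow inexact greedy steps, with the same form of tolerance as in [1].

**Theorem IV.1.** *Let $\Gamma<\infty$ and $c\ge0$. In Algorithm II.1, suppose that step $k$ of the first pass is solved to within $c/(k+1)^2$, and each step of the second pass to within $c/(4n^2)$. With $\Gamma'=\Gamma+c/2$, we have*
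$$\Delta f(v^k)\le\frac{2\Gamma'}{k+2}\quad(1\le k\le N),\qquad\Delta f(z^n)\le\frac{\Gamma'}{2n}+\frac{2\Gamma'}{N+2}.$$

*Proof.* Apply (5) with $y=v^{k-1}$ and $\theta=2/(k+1)$. Using convexity and taking the infimum over $w$, we get
$$\Delta f(v^k)\le\frac{k-1}{k+1}\Delta f(v^{k-1})+\frac{2\Gamma'}{(k+1)^2}.$$
The first term vanishes for $k=1$. By induction, the right side is at most $2\Gamma'k/(k+1)^2\le2\Gamma'/(k+2)$.

In the second pass, $z^{t-1}$ is the average of $t-1$ basis vectors and $n-t+1$ copies of $v^N$. Thus $z^{t-1}=(1-1/n)y+v^N/n$ for some $y\in\mathrm{co}(S)$. Applying (5) with $\theta=1/n$ and $w=v^N$ gives
$$f(z^t)\le f(z^{t-1})+\Gamma'/(2n^2).$$
Sum over $t=1,\dots,n$. □

With Lemma III.1, this proves the upper bounds in Theorem II.1(a) and (c). Taking $N\ge4n/\epsilon$ gives error at most $(1+\epsilon)M/(2n)$ after $O(n/\epsilon)$ greedy steps. Under (2), the error is at most $(1+\epsilon)LD^2/(4n)$ in every norm.

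**Theorem IV.2.** *Under (2) in a Hilbert space, Algorithm II.2 satisfies*
$$\Delta f(\bar u)\le\frac{\pi^2(k+1)}{16k^2}LD^2.\tag{8}$$
*If $\|u\|\le A$ on $S$ and we use $c_t=0$ instead, then*
$$\Delta f(\bar u)\le\frac{\pi^2LA^2}{8k}.\tag{9}$$
*If the linear minimizations are solved to within $\epsilon$, both bounds increase by at most $\epsilon$.*

*Proof.* Equation (3) says that $R_t=\lambda_t(u_t-c_t)$. For $w\in\mathrm{co}(S)$, the first sum in (6) is at most $\epsilon$. Hence
$$\Delta f(\bar u)\le\epsilon+\frac L2\sum_{t=1}^k\frac{\lambda_t^2}{\sin^2t\omega}\|u_t-c_t\|^2 .\tag{10}$$
We have
$$\lambda_t=2\sin(\omega/2)\sin((t-\tfrac12)\omega)\le\omega\sin((t-\tfrac12)\omega)\le\omega\sin t\omega,$$
which gives (9).

For (8), we estimate more closely:
$$\frac{\lambda_t^2}{\sin^2t\omega}\le\omega^2e^{-\omega\cot t\omega}\le\omega^2e^{1/k-1/t}\le\omega^2\,\frac{k+1}{k}\,\frac t{t+1}.$$
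The first inequality uses concavity of $\ln\sin$. The second uses that $1/x-\cot x$ increases to $2/\pi$ on $(0,\pi/2]$. The third uses that $(1+x)e^{-x}$ decreases for $x\ge0$.

The updating formula for a sample variance gives
$$\sum_{t=1}^k\frac t{t+1}\|u_t-c_t\|^2=\sum_{s=0}^k\|u_s-c_{k+1}\|^2=\frac1{k+1}\sum_{0\le r<s\le k}\|u_r-u_s\|^2\le\frac{kD^2}2 .$$
The last term of (10) is therefore at most $L\omega^2(k+1)D^2/4$, which is the right side of (8). □

*Remark IV.1:* It suffices to spend $O(\log k)$ gradient evaluations on each equation (3). Suppose we accept $y_t$ when the two sides of (3) differ by at most $\lambda_tD/k$ in norm. Then $R_t$ changes by at most this amount. By Minkowski's inequality, (8) grows by a factor of at most $(1+\sqrt2/k)^2$.

To count the evaluations, take $L=1$ and put $g=\nabla f(u_0)$. An accepted point satisfies $y_t-u_0=\zeta-\beta(p_t-\bar p)$ with $\|\zeta\|\le2D$. The cocoercivity inequality $\|p_t-g\|^2\le\langle p_t-g,y_t-u_0\rangle$ then gives
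$$(1+\beta)\|p_t-g\|\le2D+\beta\|\bar p-g\|.$$
By induction, $\|p_t-g\|\le2D$ for all $t$. The gradient of (4) at $u_0$ thus has norm at most $3D$. The weights $\lambda_t$ increase, so $\lambda_t\ge(1-\Lambda_t)/k$, and it is enough to reduce this norm to $D/k^2$. Gradient descent from $u_0$ does so in $O(\log k)$ steps, since (4) has condition number at most 2.

## V. Lower Bounds

We treat the three parts of Theorem II.1 in turn. Write $[m]=\{1,\dots,m\}$.

### A. Best $n$-term approximation

For $f(x)=\|x\|^2/2$ on the probability simplex in $\mathbb R^m$, the best $n$-term error is $1/(2n)-1/(2m)$ [7], [8]. So the bound $LD^2/(4n)$ is sharp for every $n$. This example has $M=2$, however. To lower the curvature, we make the objective linear in the large coordinates.

**Lemma V.1.** *Let $v,w$ be probability vectors, $\theta\in(0,1)$, $x=(1-\theta)v+\theta w$, and $0<\tau\le1/2$. Then*
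$$\sum_{i:\,x_i\le\tau}(w_i-v_i)^2\le\frac1{1-\tau}.$$

*Proof.* By symmetry, assume $\theta\le1/2$. If $x_i\le\tau$, then $w_i\le\min(1,\tau/\theta)$ and $v_i\le\tau/(1-\theta)$. Since $(w_i-v_i)^2\le w_i^2+v_i^2$, the sum is at most $\min(1,\tau/\theta)+\tau/(1-\theta)$. On $(0,1/2]$ this expression is largest at $\theta=\tau$, where it equals $1/(1-\tau)$. □

**Theorem V.1.** *For every $n\ge1$ and $M>0$, there are a finite set $S$ and a convex $C^2$ function with $f''_{v,w}\le M$ such that $\Delta f\ge M/(2(n+2))$ on $\mathrm{co}_n(S)$.*

*Proof.* Let $S$ be the standard basis of $\mathbb R^m$, and put $\tau=1/(n+1)$. Choose $\varphi\in C^2[0,1]$ with $\varphi(0)=\varphi'(0)=0$ and $0\le\varphi''\le1_{[0,\tau]}$. Put
$$f(x)=M(1-\tau)\sum_i\varphi(x_i).$$
Lemma V.1 gives $f''_{v,w}\le M$. At the barycenter, $f\le M/(2m)$. On $\mathrm{co}_n(S)$, Jensen's inequality gives $f\ge M(1-\tau)n\varphi(1/n)$. As $m\to\infty$ and $\varphi''\uparrow1_{[0,\tau)}$, the resulting lower bound on $\Delta f$ tends to
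$$M(1-\tau)\Big(\tau-\frac{n\tau^2}2\Big)=\frac{Mn(n+2)}{2(n+1)^3}>\frac M{2(n+2)}.\qquad\square$$

### B. Methods using linear minimization

Consider a deterministic method that knows $f$ and a bound $D$, and receives one element of $S$. It submits $k$ arbitrary vectors, adaptively. For each, it receives some minimizer over $S$ of the corresponding linear function. Its output must always belong to $\mathrm{co}(S)$.

**Theorem V.2.** *Let $f(x)=\|x\|^2/2$ on $\mathbb R^{2k+2}$. There are $D=\sqrt2+o(1)$ and $A=1+o(1)$ with the following property. For every such method, some finite $S$ with $\operatorname{diam}S\le D$ and $\max_S\|u\|\le A$, and some valid sequence of answers, force an error of at least $(\pi^2/8-o(1))/k$.*

By scaling, the leading constants in both (8) and (9) are optimal.

*Proof.* Put $n=k+1$, $m=\lceil n^{2/3}\rceil$ and $\omega=\pi/(2(n+m))$. For $j\in[n]$, put
$$\theta_j=(j+m)\omega,\qquad g_j=\omega\csc\theta_j,\qquad b_j=\omega\cot\theta_j .$$
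For orthonormal vectors $e_1,\dots,e_n$ to be chosen, let
$$a_j=e_j+\sum_{i<j}b_ie_i,\qquad w=\sum_{i\le n}b_ie_i,\qquad S=\{a_1,\dots,a_n,w\}.$$
Since $0\le b_j\le1/(j+m)$, we have $\|w\|^2\le1/m$. We may thus take $D=\sqrt2+m^{-1/2}$ and $A=1+m^{-1/2}$.

Give the method $a_1=e_1$. When its $t$-th query $q_t$ arrives, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t,q_1,\dots,q_t$. All later $e_j$ will also be orthogonal to $q_t$. Hence $a_{t+1},\dots,a_n,w$ have the same inner product with $q_t$, and we can answer with a minimizer among $a_1,\dots,a_{t+1}$.

The answers remain valid if $S$ is replaced by the set of vectors that the method received. Its output $x$ must therefore lie in $\mathrm{co}\{a_1,\dots,a_n\}$.

Convexity of the cosecant gives $g_{i+1}\ge g_i-b_ig_i$. So the vector $g=\sum_jg_je_j$ satisfies
$$\langle g,a_j\rangle=g_j+\sum_{i<j}b_ig_i\ge g_1\qquad(j\in[n]).$$
Using $f(x)\ge\langle g,x\rangle-\|g\|^2/2$ and $b_j^2=g_j^2-\omega^2$, we get
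$$f(x)-f(w)\ge g_1-\sum_{j=1}^ng_j^2+\frac{n\omega^2}2 .$$
Finally,
$$\sum_{j\ge2}g_j^2\le\omega\int_{\theta_1}^{\pi/2}\csc^2\theta\,d\theta=b_1\le g_1,\qquad g_1\le\frac{\pi}{2(m+1)}.$$
Thus $\Delta f(x)\ge n\omega^2/2-g_1^2=(\pi^2/8-o(1))/k$. □

### C. Local methods

Now consider a method that starts from a given $u_0\in S$. At step $t$ it assigns a score to each element of $S$ and receives some minimizer $u_t$ of the score. Its output lies in $\mathrm{co}\{u_0,\dots,u_k\}$. We call the method *local* if $u$ and $u'$ get the same score at step $t$ whenever
$$f_{v,u}=f_{v,u'}\quad\text{for all }v\in\mathrm{co}\{u_0,\dots,u_{t-1}\}.$$
Zhang's algorithm is local. So is the method that reoptimizes all weights for each candidate. So is any method that minimizes linear combinations of gradients taken in the current hull, as in [11].

**Theorem V.3.** *Fix $0<\mu<2$. For all large $k$, there is a Euclidean problem with finite $S$ which satisfies (1) with $M=1+o(1)$, and (2) with $L=1$ and $D^2=2+o(1)$, and which has the following property. For a fixed starting point and tie-breaking order, every local method has error at least $(\mu-o(1))/k$ after $k$ steps.*

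*For Zhang's algorithm with exact steps, $f$ can be taken to be $C^\infty$ on $\mathrm{co}(S)$, with $f''_{v,w}\le1+o(1)$, so that the bound holds however ties are broken.*

We construct an objective for which the unused basis vectors cannot be told apart, although the first $k+1$ vectors are a poor choice.

Put $n=k+1$ and
$$m=n^2,\quad K=\lceil n^{0.1}\rceil,\quad B=\lceil n^{0.5}\rceil,\quad\gamma=n^{-2.1},$$
$$h_s=\frac{\mu}{s+n^{0.9}}\quad(s\ge-B),\qquad\tau=\frac1K+h_0 .$$
Note that $h_{s-1}-h_s=h_{s-1}h_s/\mu$.

For $0\le s\le n$, a *set of level $s$* is a set $T\subset[m]$ with $[s]\subset T$ and $|T|=s+K$. Its $K$ elements outside $[s]$ are called *free*. Let $\rho(d)=\min\{1,\max\{0,1-d/B\}\}$. For $T$ of level $s$, define $q_T=(p_T,b_T)\in\mathbb R^m\times\mathbb R^n$ by
$$p_T(i)=h_s\,\rho(s-i)\,1_T(i),\qquad b_T=\sqrt\gamma\,1_{[s]}.$$
The vector $p_T$ has at most $K+B$ nonzero entries, so
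$$\|q_T\|^2\le h_0^2(K+B)+\gamma n=O(n^{-1.1}).\tag{11}$$

The difference $r_s=h_s1_T-p_T$ has entries $h_s(1-\rho(s-i))$. It depends only on $s$, and $r_0=0$. Define $H:\mathbb R^m\to\mathbb R^n$, the embedding $J$, and $a\in\mathbb R^n$ by
$$(Hx)_j=\gamma^{-1/2}\langle r_j-r_{j-1},x\rangle,\qquad Jx=(x,Hx),\qquad a_j=\gamma^{-1/2}(h_j-h_{j-1}).$$
Write $x(T)=\sum_{i\in T}x_i$. Telescoping gives
$$\langle q_T,Jx\rangle=h_s\,x(T),\qquad h_s=h_0+\langle b_T,a\rangle.\tag{12}$$
We have $\sum_j(h_j-h_{j-1})^2=O(nh_0^4)=O(n^{-2.6})$. Uniformly in $i$, we also have
$$\sum_j(r_j(i)-r_{j-1}(i))^2=O(nh_0^4+h_0^2/B)=O(n^{-2.3}).$$
With $e_i$ the standard basis of $\mathbb R^m$, it follows that
$$\kappa:=\max\{\|a\|,\|He_1\|,\dots,\|He_m\|\}=O(n^{-0.1}).$$

Let $P$ be the convex hull of all the $q_T$, and put
$$G(z)=\max_{q\in P}\big\{\langle q,z\rangle-\tfrac12\|q\|^2\big\}.$$
The function $G$ is convex. Its gradient is the maximizer, namely the projection of $z$ onto $P$, so $G$ is 1-smooth. Our problem is to minimize $G$ over the hull of $S=\{Je_1,\dots,Je_m\}$, for which we may take $D^2=2+4\kappa^2$. We study it through $f=G\circ J$ on the probability simplex.

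Given $x$ in the simplex, put $\bar q=(\bar p,\bar b)=\nabla G(Jx)$. Call $T$ *active* at $x$ if it maximizes
$$\Psi(T)=\langle q_T,Jx-\bar q\rangle=h_s\,x(T)-\langle q_T,\bar q\rangle$$
over the sets of all levels. By the optimality condition for a projection, $\bar q$ is a convex combination of vectors $q_T$ with $T$ active. Also $0\le\bar p_i\le h_0$ and $\bar b\ge0$.

**Lemma V.2.** *For large $n$, the following statements hold.*

(i) *If $x_i>\tau$, then every active set contains $i$.*

(ii) *If $1\le t\le n$ and $v\in\mathrm{co}\{e_1,\dots,e_t\}$, then $f_{v,e_j}$ is the same function for all $j>t$.*

(iii) *Condition (1) holds with $M=(1-\tau)^{-1}+4\kappa^2$.*

*Proof.* (i) Suppose that $T$ has level $s$ and $i\notin T$. Some free element $j$ of $T$ has $x_j\le1/K$. Replacing $j$ by $i$ preserves the level and changes $\Psi$ by
$$h_s(x_i-x_j-\bar p_i+\bar p_j)\ge h_s(x_i-\tau)>0.$$
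So $T$ is not active.

(ii) Let $x$ be supported on $[t]\cup\{j\}$. We first show that every active set has level at most $t$.

Suppose that an active $T$ has level $s>t$. Then $[t]\subset T$, so (i) gives $x(T)\ge1-\tau$. The set $T\setminus[s-1]$ has $K+1$ elements, all larger than $t$. Delete one that differs from $j$. The resulting set $T'$ has level $s-1$, and $x(T')=x(T)$.

Put $\delta=h_{s-1}-h_s$ and $W=\{s-B,\dots,s-1\}\cap[m]$. Coordinatewise,
$$b_{T'}\le b_T,\qquad p_{T'}-p_T\le\frac{\delta}{h_{s-1}}\,p_{T'}+\frac{h_s}B\,1_W.$$
Moreover, $\langle p_{T'},\bar p\rangle\le h_{s-1}h_0(K+B)$.

For a set $U$ of any level $s'$, the free elements contribute at most $Kh_0$ to $p_U(W)$. The other elements contribute nothing if $s'<s-B$. Otherwise they contribute at most $h_{s'}\sum_{d\ge0}\rho(d)\le h_{s-B}(B+1)/2$. Averaging gives the same bound for $\bar p(W)$. Hence
$$\begin{aligned}\Psi(T')-\Psi(T)&\ge\delta\big(1-\tau-h_0(K+B)\big)-\frac{h_s}B\Big(Kh_0+\frac{B+1}2h_{s-B}\Big)\\&=h_{s-1}h_s\Big(\frac1\mu-\frac12-o(1)\Big)>0 .\end{aligned}$$
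Here we used $\tau\to0$, $h_0(K+B)=O(n^{-0.4})$, $Kh_0/(Bh_{s-1})=O(n^{-0.3})$ and $h_{s-B}/h_{s-1}=1+O(n^{-0.4})$, all uniformly in $s$. This contradicts the activity of $T$.

It follows that
$$f(x)=\max\big\{E[h_s\,x(T)]-\tfrac12\|Eq_T\|^2\big\},$$
where the maximum is over random sets $T$ of level $s\le t$. A permutation of $\{t+1,\dots,m\}$ preserves this family and its levels, and permutes the coordinates of $p_T$ in the same way. It therefore leaves the maximum unchanged, which proves (ii).

(iii) Fix $v,w$ in the simplex, and put $d=w-v$ and $x(\theta)=v+\theta d$. The derivative $f'_{v,w}(\theta)=\langle\bar q(\theta),Jd\rangle$ is continuous. Apart from finitely many points, $(0,1)$ is a finite union of open intervals on which $I=\{i:x_i(\theta)>\tau\}$ is constant. It suffices to prove the Lipschitz bound on one such interval.

By (i) and (12), on this interval $\langle\bar q(\theta),Je_i\rangle=h_0+\langle\bar b(\theta),a\rangle$ for $i\in I$. Let $d'$ be $d$ with its coordinates in $I$ set to zero. Then
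$$f'_{v,w}(\theta)=h_0\,d(I)+\langle\bar q(\theta),\xi\rangle,\qquad\xi=\big(d',\,Hd'+d(I)a\big).$$
Lemma V.1 and $\|d\|_1\le2$ give $\|\xi\|^2\le M$.

For $\theta<\theta'$ in the interval, put $\eta=f'_{v,w}(\theta')-f'_{v,w}(\theta)\ge0$. Projections are firmly nonexpansive, so $\|\bar q(\theta')-\bar q(\theta)\|^2\le(\theta'-\theta)\eta$. By Cauchy–Schwarz,
$$\eta^2\le M\|\bar q(\theta')-\bar q(\theta)\|^2\le M(\theta'-\theta)\eta.$$
Thus $\eta\le M(\theta'-\theta)$. □

*Proof of Theorem V.3.* Start at $e_1$ and break ties in favor of the smallest index. By Lemma V.2(ii) and induction, a local method has $u_t\in\{e_1,\dots,e_{t+1}\}$. Its output $x$ is therefore supported on $[n]$. Taking $T=[n+K]$ in (11) and (12), we get
$$f(x)\ge h_n-O(n^{-1.1}).$$
At the barycenter, $f\le h_0(n+K)/m=O(n^{-1.9})$. Hence $\Delta f(x)\ge(\mu-o(1))/k$.

For the last assertion, put $\tilde f(x)=f(x)+n^{-4}\sum_iix_i$. This preserves (1) and changes errors by $O(n^{-2})$. Let $t<n$ and $v\in\mathrm{co}\{e_1,\dots,e_t\}$. Since $\Delta\tilde f(v)>0$, inequality (5) with small $\theta$ shows that an optimal greedy step from $v$ has $\alpha>0$. For such a step, Lemma V.2(ii) shows that $e_{t+1}$ is strictly better than any later vector. Thus
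$$\min_{j\le t+1}\min_\alpha\tilde f_{v,e_j}(\alpha)<\min_{j>t+1}\min_\alpha\tilde f_{v,e_j}(\alpha).$$
By compactness, this holds with a positive margin that is uniform in $v$ and $t$.

Now replace $\tilde f$ by $x\mapsto E\tilde f((1-\epsilon)x+\epsilon Z)$, where $Z$ has a smooth density with compact support in the relative interior of the simplex. This function is convex and $C^\infty$. It satisfies (1) with the same $M$, because each map $x\mapsto(1-\epsilon)x+\epsilon Z$ sends feasible segments to feasible segments. It converges uniformly to $\tilde f$ as $\epsilon\to0$. For small $\epsilon$, the strict inequalities above and the error bound therefore persist. □

Letting $\mu\uparrow2$ completes the proof of Theorem II.1.

## VI. Examples

We revisit three applications from [1], assuming exact minimizations.

### A. Least squares approximation

Let $f(v)=\|v-v_*\|^2$ in a Hilbert space, with $\|u\|\le A$ on $S$ and $v_*$ arbitrary. The bound in [1] is $16A^2/(k+2)$, and that in [5] is asymptotic to $4A^2/k$. Here $L=2$ and equation (3) is linear, so Algorithm II.2 is explicit. By (9),
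$$\Delta f(\bar u)\le\frac{\pi^2A^2}{4k}.$$
By Theorem V.2, the constant $\pi^2/4\approx2.47$ is optimal for deterministic methods based on linear minimization.

### B. Regression in $L_p$

For $p\ge2$, the function $f(v)=\|v-v_*\|_p^2$ is $2(p-1)$-smooth. If $\|u\|_p\le A$ on $S$, Lemma III.1 gives $\Gamma\le2(p-1)A^2$. With $N\ge4n/\epsilon$, Algorithm II.1 has error at most $(1+\epsilon)(p-1)A^2/n$. For the same number of terms, [1] gives $16(p-1)A^2/(n+1)$.

### C. Logistic boosting

Let $S$ consist of functions with values in $[-1,1]$, and let $f(v)=E\ln(1+e^{-Av(x)y})$, where $y\in\{\pm1\}$ and $A>0$ is a scale factor. On $L_2$, this function has $L=A^2/4$, and $S$ lies in the unit ball. Each linear minimization is one call to a weak learner on weighted data. After $k$ calls, (9) bounds the excess loss by $\pi^2A^2/(32k)$, compared with $2A^2/(k+2)$ in [1].

## VII. Conclusion

Under the hypothesis of Zhang's theorem, the optimal $n$-term error is asymptotic to $M/(2n)$, four times smaller than his bound, and two greedy passes attain it. Local methods cannot gain any constant factor over his bound without additional steps. In Hilbert spaces, gradients evaluated outside the feasible hull lower the error after $k$ searches from $LD^2/k$ to $\pi^2LD^2/(16k)$, which is asymptotically optimal for deterministic methods based on linear minimization.

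Two questions remain open. Algorithm II.2 needs $k$ in advance, and we do not know the best constant that one run can achieve at all $k$. In general norms, our bound $LD^2/(k+2)$ uses Zhang's nonlinear greedy step. For the linear steps of [11], the optimal constant is now known only to lie between $1$ and $1.91$.
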